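\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Learning Support Correlation Filters\\ in Nearly Linear Total Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support correlation filter (SCF) is a support vector machine trained on the $n^2$ cyclic translations of an $n\times n$ image. One iteration of the original SCF algorithm takes $O(n^2\log n)$ operations, but its convergence theorem does not bound the number of iterations, and we show that $\Omega(n^2)$ may be needed. In this paper, we present a randomized algorithm for the same model whose total cost to accuracy $\epsilon$ is $\tO(n^2\sqrt{\bar\kappa}\log(1/\epsilon))$. Here $\bar\kappa$ is the condition number formed with the mean eigenvalue of the regularized kernel matrix. Accelerated methods based on the Fourier transform depend on the largest eigenvalue instead, and their bound is larger by a factor of up to $n$. The algorithm visits the samples along a random arithmetic progression and gives the earlier updates explicit weights. One such sweep is an online convolution, and up to logarithmic factors it has the guarantee of an epoch of randomized coordinate descent. For every normalized kernel and fixed trade-off parameter, the total complexity drops from $\tO(n^3)$ to $\tO(n^2)$. The result covers the unregularized bias, discarded samples, multi-channel features and nonlinear kernels.
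\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ense} sampling gives a tracker $N=n^2$ training examples from one $n\times n$ patch. Their kernel matrix is circulant, so ridge regression on all of them takes a few fast Fourier transforms (FFTs) \cite{bolme,kcf}. A support vector machine (SVM) is harder to train on the same data. Its set of support vectors is unknown in advance, and the kernel matrix restricted to that set is no longer circulant.

Zuo \textit{et al.} \cite{scf} introduce support correlation filters (SCFs) and train them by alternating between ridge regression and a thresholding step. Each iteration costs $O(N\log N)$, and their main theoretical result asserts global convergence at a $q$-linear rate. However, the rate is expressed through a spectral radius that is exactly one (Section~\ref{sec:eval}), so no bound on the total cost follows.

General optimization methods do give such bounds. Accelerated gradient methods can use the FFT, but their iteration count is governed by the largest eigenvalue of the kernel matrix. Randomized coordinate methods are governed by the mean eigenvalue, which can be about $N$ times smaller, but an epoch costs $N^2$ operations. For a normalized kernel and a fixed trade-off parameter, the better of these two bounds is $\tO(N^{3/2})$. Throughout, $\tO$ hides factors polylogarithmic in $N$ and the condition number.

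In this paper, we obtain the cost per pass of the first family together with the number of passes of the second, up to logarithmic factors. We visit the samples in the order $0,a,2a,\ldots$ modulo a prime, with $a$ random. This order keeps the convolution structure. It has too little randomness for the usual analysis of coordinate descent, since two consecutive indices determine all the others. We therefore multiply the effect of each earlier update by a weight that depends on its age. With suitable weights, the outcome of an entire nonlinear sweep is bounded by a quadratic form in a vector that does not depend on $a$. The expectation of this form involves only pairs of samples.

Our results are as follows. First, the SCF model is solved to accuracy $\epsilon$ in $\tO(N\sqrt{\bar\kappa}\log(1/\epsilon))$ operations, where $\bar\kappa$ is the average condition number (Theorem~\ref{thm:main}). To our knowledge, this is the first nearly linear bound that holds for all images and labels with a normalized kernel and a fixed trade-off parameter. Second, the same bound holds for a convex Toeplitz quadratic plus any separable strongly convex term (Theorem~\ref{thm:general}). Third, there is an instance with bounded $\bar\kappa$ on which the original algorithm needs $\Omega(N)$ iterations and the accelerated gradient method needs $\Omega(\sqrt N)$ (Proposition~\ref{prop:slow}).

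\section{Related Work and Problem Context}
We review the bounds that apply to the SCF model and the techniques on which our algorithm is built.

\subsection{Solvers based on the Fourier transform}
The trackers in \cite{bolme,kcf} use the squared loss, and the filter in \cite{mmcf} uses a margin loss with a general SVM solver. The SCF algorithm \cite{scf} combines the squared hinge loss with the circulant structure. The dual of this model is a strongly convex quadratic program. If its condition number is $\kappa$, accelerated proximal gradient methods \cite{fista,nesterov13} and suitably tuned splitting methods \cite{giselsson} need $O(\sqrt\kappa\log(1/\epsilon))$ iterations, each of nearly linear cost. This is the best earlier bound we know that exploits the circulant structure.

Nearly linear time interior point methods exist for SVMs whose kernel matrix has low rank, exactly or approximately, or small treewidth \cite{gu}. A circulant kernel matrix need have neither property. For dense linear systems, bounds in terms of averaged condition numbers are given in \cite{ds}, with running times at least quadratic in the dimension.

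\subsection{Coordinate methods}
Accelerated coordinate methods with independent sampling need $\tO(\sqrt{\bar\kappa}\log(1/\epsilon))$ epochs \cite{nesterov12,apcg,sdca}. A fixed cyclic order can be polynomially slower than independent sampling \cite{sunye}. Oswald and Zhou \cite{oswald} study random reordering through triangular truncation. Recently, Li and Sun \cite{lisun} proved that a uniformly random permutation matches the unaccelerated rate of independent sampling on smooth strongly convex functions. They compare a sweep with a proximal step, and our Lemma~\ref{lem:sweep} is a comparison of the same kind. Their induction uses the fact that the remaining order is still uniform after each step, which fails for an arithmetic progression. Independent sampling and uniform permutations both destroy the convolution structure.

Several of our ingredients are classical. Online convolution is due to Fischer and Stockmeyer \cite{fischer}; see also \cite{hoeven}. Random dilations are a standard tool in sparse Fourier algorithms \cite{gilbert}. Our sweep is a matrix splitting step \cite{luotseng}, and its energy estimate is related to the symmetrization of smoothers in subspace correction \cite{xz}. The choice of weights is suggested by the cosecant sums that describe the norm of triangular truncation \cite{mathias}. The two outer loops are an inexact accelerated proximal point method \cite{guler,sdca,catalyst} and the method of multipliers \cite{rockafellar}. The new part is the weighted sweep and its analysis.

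\section{Support Correlation Filtering by Weighted Sweeps}
We state the model and the main theorem, reduce the model to problems with separable constraints, and then describe the solver.

\subsection{Problem formulation}
Let $n\ge2$. For $i\in\Z_n^2$, let $\phi_i$ be the feature vector, in a real Hilbert space, of the image translated by $i$. The kernel matrix has the form $K_{ij}=\langle\phi_i,\phi_j\rangle=k(i-j)$, and the array $k$ is the input. The samples in an arbitrary set $\Omega\subseteq\Z_n^2$ have labels $y_i\in\{-1,1\}$, and both labels occur. The other samples are discarded. For $C>0$, the SCF model \cite{scf} is
\begin{equation}\label{eq:primal}
\min_{\mb w,b}\ P(\mb w,b)=\frac12\|\mb w\|^2+\frac C2\sum_{i\in\Omega}\bigl(1-y_i(\langle\mb w,\phi_i\rangle+b)\bigr)_+^2 ,
\end{equation}
where $t_+=\max\{t,0\}$. It has a unique minimizer $(\mb w^*,b^*)$ (Proposition~\ref{prop:opt}), with value $P^*$.

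The eigenvalues of $\mb K$ are the entries of the discrete Fourier transform (DFT) of $k$. Let $\lambda_0$ be the one that belongs to the constant vector $\one$. Let $\lambda_{\min}$, $\bar\lambda$ and $\lambda_{\max}$ be the minimum, mean and maximum of the other $N-1$. Define
\begin{equation}\label{eq:kappa}
\mu=\frac1C+\lambda_{\min},\qquad \beta=\frac1C+\bar\lambda,\qquad
\bar\kappa=\frac\beta\mu=\frac{1+C\bar\lambda}{1+C\lambda_{\min}},\qquad
\kappa=\frac{1+C\lambda_{\max}}{1+C\lambda_{\min}} .
\end{equation}
The eigenvalues are nonnegative and sum to $Nk(0)$, so
\begin{equation}\label{eq:kappabound}
\bar\kappa\le\kappa\le N\bar\kappa,\qquad \bar\kappa\le1+\tfrac43Ck(0).
\end{equation}
We count operations in exact real arithmetic. Elementary functions and random indices have unit cost.

\begin{Theorem}[Total complexity]\label{thm:main}
For every $k$, $\Omega$, $\mb y$ and $C$ as above, the output of Algorithm~\ref{alg:train} after $R$ rounds satisfies
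\begin{align}
\E\bigl[\|\mb w-\mb w^*\|^2+(b-b^*)^2/\beta\bigr]&\le304\,(9/16)^R\,P^*,\label{eq:main1}\\
\E\,P(\mb w,b)-P^*&\le304\,N(1+C\bar\lambda)\,(9/16)^R\,P^*.\label{eq:main2}
\end{align}
The iterates converge to $(\mb w^*,b^*)$ almost surely. The algorithm uses $O(n^2)$ memory, and for $R\ge1$ its total number of operations is
\begin{equation}\label{eq:cost}
O\bigl(R\,n^2\sqrt{\bar\kappa}\,\log^3n\,\log(2+\bar\kappa\log n)\bigr).
\end{equation}
\end{Theorem}

Thus $R=O(\log(1/\epsilon))$ makes the right side of \eqref{eq:main1} at most $\epsilon P^*$, and $R=O(\log(N(1+C\bar\lambda)/\epsilon))$ gives $\E P\le(1+\epsilon)P^*$. By Markov's inequality, $O(\log(1/\delta))$ further rounds give the same accuracy with probability $1-\delta$. The filter is returned through its $N$ coefficients in the vectors $\phi_i$.

\medskip\noindent\textbf{Separable constraints.}
The bias imposes the constraint $\one^\top\al=0$ on the dual variables. We handle it by a penalty and use $b$ as its multiplier. Let
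\begin{equation}\label{eq:H}
\mb K'=\mb K-\lambda_{\min}\mb I-\frac{\lambda_0-\lambda_{\min}}N\one\one^\top,\qquad
\mb H=(\mb K'+\beta\one\one^\top)_{\Omega\Omega}.
\end{equation}
The matrix $\mb K'$ has eigenvalue $0$ on $\one$, and its other eigenvalues are those of $\mb K$ minus $\lambda_{\min}$. Hence $\mb K'\succeq0$, and its diagonal entries equal $(1-1/N)(\beta-\mu)$. For $\al\in\R^\Omega$, define
\begin{equation}\label{eq:Fb}
F_b(\al)=\frac12\al^\top\mb H\al+\sum_{i\in\Omega}\Bigl(\frac\mu2\alpha_i^2+(b-y_i)\alpha_i\Bigr)
\quad\text{if all } y_i\alpha_i\ge0,
\end{equation}
and $F_b(\al)=+\infty$ otherwise.

\medskip\noindent\textbf{Indices modulo a prime.}
Choose a prime $p$ with $4n^2<p<8n^2$, and identify the translation $(i_1,i_2)\in\{0,\ldots,n-1\}^2$ with $i_1+2ni_2\in\Z_p$. The integers $d_1+2nd_2$ with $|d_1|,|d_2|<n$ are distinct and smaller than $2n^2$ in absolute value, so they remain distinct modulo $p$. Consequently $H_{ij}=h(i-j)$ for a function $h$ on $\Z_p$ that can be tabulated in $O(p)$ operations. We put $h=0$ on the unused residues. The full circulant matrix of $h$ need not be positive semidefinite.

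It therefore suffices to consider problems of the form
\begin{equation}\label{eq:general}
\min_{\al\in\R^\Omega}F(\al)=\frac12\al^\top\mb H\al+\sum_{i\in\Omega}\psi_i(\alpha_i),
\qquad \Omega\subseteq\Z_p,\quad H_{ij}=h(i-j),\quad\mb H\succeq0 .
\end{equation}
Here $p$ is an odd prime, $h(0)>0$, and each $\psi_i$ is proper, closed and $\mu$-strongly convex with $\mu>0$. We assume that the sum of $\psi_i$ and a convex quadratic can be minimized in $O(1)$ operations. For \eqref{eq:Fb}, this takes a division and a truncation at zero.

\subsection{Weighted sweeps}
\noindent\textbf{Choosing the weights.}
Let $\mb W$ be the real symmetric $p\times p$ circulant matrix whose eigenvalue at frequency $f$ is
\begin{equation}\label{eq:omega}
\omega_f=\frac1p+\frac{\sin(\pi f/p)}{2\ln p},\qquad f=0,\ldots,p-1 .
\end{equation}
Denote its first column by $(W_0,\ldots,W_{p-1})$. Let $\mb B$ be the lower triangular Toeplitz matrix with first column $(W_0/2,W_1,\ldots,W_{p-1})$, so that $\mb B+\mb B^\top=\mb W$. Since $W_0>0$, the inverse $\mb G=\mb B^{-1}$ exists and is lower triangular Toeplitz. The weights are the entries $g_0>0,g_1,\ldots,g_{p-1}$ of its first column. They depend only on $p$.

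\medskip\noindent\textbf{Updating $\al$.}
Algorithm~\ref{alg:sweep} performs one sweep, with products such as $at$ taken modulo $p$. If all weights were one, it would be ordinary coordinate minimization in the order $0,a,2a,\ldots$

\begin{algorithm}[ht]
\caption{$\mathrm{Sweep}(F,\al)$}\label{alg:sweep}
\begin{algorithmic}[1]
\State Draw $a$ uniformly from $\{1,\ldots,p-1\}$, independently of all earlier draws.
\State Compute $\mb H\al$ and $c_t=g_t\,h(at)$ for $0\le t<p$.
\For{$t=0,\ldots,p-1$}
\State $i=at$, $\ d_t=0$.
\If{$i\in\Omega$}
\State $r_t=(\mb H\al)_i+\sum_{s<t}c_{t-s}d_s$.
\State $d_t=\arg\min_d\{r_td+\frac{c_0}2d^2+\psi_i(\alpha_i+d)\}$, $\ \alpha_i^+=\alpha_i+d_t$.
\EndIf
\EndFor
\State \Return $\al^+$.
\end{algorithmic}
\end{algorithm}

The product $\mb H\al$ is one cyclic convolution. The sums in line 6 form an online convolution \cite{fischer,hoeven}, which we evaluate recursively. To process an interval of times, suppose that its sums already contain the contributions of all earlier times. Process the left half, add its contribution to the right half by one FFT convolution, and process the right half. An interval of length $u$ costs $O(u\log u)$ apart from the two recursive calls. A sweep thus takes $O(p\log^2p)$ operations and $O(p)$ memory. The same recursion computes the weights by forward substitution.

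\medskip\noindent\textbf{Acceleration.}
Algorithm~\ref{alg:reduce} uses sweeps inside an accelerated proximal point method, with parameters
\begin{equation}\label{eq:param}
\gamma=6h(0)\ln^2p,\qquad\theta=\sqrt{\frac\mu{\mu+\gamma}},\qquad m=\bigl\lceil\log_2(48/\theta^2)\bigr\rceil .
\end{equation}
We write $F^{\mb v}(\al)=F(\al)+\frac\gamma2\|\al-\mb v\|^2$. The added term is absorbed into the $\psi_i$, so $F^{\mb v}$ has the form \eqref{eq:general} with the same $\mb H$.

\begin{algorithm}[ht]
\caption{$\mathrm{Reduce}(F,\al)$}\label{alg:reduce}
\begin{algorithmic}[1]
\State $\mb z=\al$.
\For{$\lceil12/\theta\rceil$ steps}
\State $\mb v=(\al+\theta\mb z)/(1+\theta)$.
\State Obtain $\al'$ from $\al$ by $m$ successive calls of $\mathrm{Sweep}(F^{\mb v},\cdot)$.
\State $\mb z'=\al+(\al'-\al)/\theta$, $\ (\al,\mb z)\leftarrow(\al',\mb z')$.
\EndFor
\State \Return $\al$.
\end{algorithmic}
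\end{algorithm}

\begin{Theorem}[Toeplitz quadratics with separable terms]\label{thm:general}
For any problem \eqref{eq:general} and any $\al$ with $F(\al)<\infty$,
\[
\E\,F(\mathrm{Reduce}(F,\al))-\min F\le\tfrac1{144}\bigl(F(\al)-\min F\bigr).
\]
The call takes $O(\theta^{-1}\log(2/\theta)\,p\log^2p)$ operations, where $\theta^{-2}=1+6(h(0)/\mu)\ln^2p$.
\end{Theorem}

\noindent\textbf{Updating $b$.}
Algorithm~\ref{alg:train} follows each call of Algorithm~\ref{alg:reduce} with a multiplier step. In its last line, $\bar\phi$ is the mean of all $N$ feature vectors.

\begin{algorithm}[ht]
\caption{SCF training by weighted sweeps}\label{alg:train}
\begin{algorithmic}[1]
\Require Kernel array $k$, labels $(y_i)_{i\in\Omega}$, parameter $C$, number of rounds $R$.
\State Compute $\mu$, $\beta$, $p$, $h$ and the weights. Set $\al^0=\mb0$, $b^0=0$.
\For{$\ell=0,\ldots,R-1$}
\State $\al^{\ell+1}=\mathrm{Reduce}(F_{b^\ell},\al^\ell)$.
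\State $b^{\ell+1}=b^\ell+\beta\,\one^\top\al^{\ell+1}$.
\EndFor
\State \Return $\mb w=\sum_{i\in\Omega}\alpha_i^R(\phi_i-\bar\phi)$ and $b=b^R$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Convergence.}
Each round contracts an error measure by the factor $9/16$ in mean square, regardless of the data. Appendix~\ref{app:conv} proves this and both theorems.

\subsection{Multi-channel and kernelized SCF}
For linear features with channels $\mb x^1,\ldots,\mb x^L$, the DFT of $k$ is $\sum_l|\hat{\mb x}^l|^2$. Computing it, and recovering the $L$ filter channels at the end, takes $O(Ln^2\log n)$ operations. Gaussian and polynomial kernel arrays are computed at the same cost \cite{kcf}. The cost of a sweep does not depend on $L$.

A Gaussian kernel has $k(0)=1$, so \eqref{eq:kappabound} gives $\bar\kappa\le1+4C/3$ for every image and every bandwidth. The same holds for any normalized kernel. For fixed $C$, training then takes
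\[
O\bigl(n^2\log^3n\,\log\log n\,\log(1/\epsilon)\bigr)
\]
operations for accuracy $\epsilon P^*$ in \eqref{eq:main1}, which is within logarithmic factors of the input size.

The dependence on $C$ can also disappear. A common model of natural images has power proportional to $|\mb f|^{-2}$ at frequency $\mb f$ \cite{field}. Suppose that the eigenvalues at the nonzero integer frequencies $\mb f\in(-n/2,n/2]^2$ are within constant factors of $c|\mb f|^{-2}$ for some $c>0$. Then $\bar\lambda=O(c\log n/N)$ and $\lambda_{\min}=\Omega(c/N)$, so $\bar\kappa\le\bar\lambda/\lambda_{\min}=O(\log n)$ for every $C$. In contrast, $\kappa$ is of order $N$ for large $C$.

\section{Performance Evaluation}\label{sec:eval}
Our evaluation is analytical. We compare complexity bounds and then give an instance that separates the algorithms.

\subsection{Comparisons with general-purpose solvers}
Table~\ref{tab} lists the bounds. By \eqref{eq:kappabound}, ours is never worse than the other two by more than logarithmic factors. It improves on the FFT-based methods by $\sqrt{\kappa/\bar\kappa}$, which can be of order $n$.

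\begin{table}[ht]
\caption{Total cost, omitting the factor $\log(1/\epsilon)$. The coordinate methods are not charged for handling the bias.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
Algorithms & General bound & Worst case for $Ck(0)=O(1)$\\
\hline\hline
Accelerated coordinate methods \cite{apcg,sdca} & $\tO(n^4\sqrt{\bar\kappa})$ & $\tO(n^4)$\\
Accelerated gradient or splitting with FFT \cite{nesterov13,giselsson} & $\tO(n^2\sqrt\kappa)$ & $\tO(n^3)$\\
Algorithm~\ref{alg:train} & $\tO(n^2\sqrt{\bar\kappa})$ & $\tO(n^2)$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparisons with alternating optimization}
Assume that all samples are labeled. The algorithm of \cite{scf} minimizes
\begin{equation}\label{eq:L}
\mathcal L(\mb w,b,\mb e)=\frac12\|\mb w\|^2+\frac C2\sum_i\bigl(y_i(\langle\mb w,\phi_i\rangle+b)-1-e_i\bigr)^2
\end{equation}
alternately over $\mb e\ge0$ and over $(\mb w,b)$. The contraction factors in \cite[Theorem 2]{scf} are $\sqrt{\rho(\mb T^2)}$ and $\sqrt{\rho(\mb T)}$, where $\rho$ is the spectral radius and
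\[
\mb T=C\mb U^\top(\tilde{\mb I}+C\mb U\mb U^\top)^{-1}\mb U .
\]
The columns of $\mb U$ are $y_i[\phi_i;1]$, and $\tilde{\mb I}$ is the identity with its last diagonal entry set to zero. For the last unit vector $\mb u$ we have $\mb U^\top\mb u=\mb y$ and $(\tilde{\mb I}+C\mb U\mb U^\top)\mb u=C\mb U\mb y$, whence $\mb T\mb y=\mb y$. Since $0\preceq\mb T\preceq\mb I$, both factors equal one. The iteration is still nonexpansive, but it can be slow.

\begin{Proposition}\label{prop:slow}
For every even $n\ge8$, there is a two-channel instance with one positive sample, $C=2$, $k(0)=7$, $P^*=8/9$ and $\bar\kappa\le16$ on which the following hold.
\begin{enumerate}
\item The alternating algorithm started at $(\mb w,b)=(\mb0,0)$ has $|b^\ell-b^*|\ge1/9$ for all $\ell\le n^2/324$.
\item The accelerated projected gradient method on the dual, started at zero with step $1/(\lambda_{\max}+1/C)$ and any momentum coefficients in $[0,1]$, has $\|\mb w^\ell-\mb w^*\|\ge1/2$ for all $\ell\le n/12$.
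\end{enumerate}
\end{Proposition}

The proof is in Appendix~\ref{app:slow}. To reach a sufficiently small fixed accuracy on this instance, the two methods spend $\Omega(n^4)$ and $\Omega(n^3)$ operations when implemented with the FFT. Algorithm~\ref{alg:train} spends $\tO(n^2)$.

\section{Conclusions}
We have shown that support correlation filters can be learned in total time nearly linear in the number of pixels, multiplied by the square root of an average condition number. The proof rests on a weighted coordinate sweep that is computable by FFTs and needs only one random integer. The guarantee is for a randomized algorithm in exact arithmetic. We do not claim that the dependence on $\bar\kappa$ or the logarithmic factors are optimal, and we have not tested whether the method is faster at the patch sizes of current trackers.

\appendices
\section{Convergence analysis}\label{app:conv}
We derive the optimality conditions, estimate the progress of one sweep, and then analyze the two outer loops. We write $\|\mb u\|_{\mb A}^2=\mb u^\top\mb A\mb u$.

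\subsection{Optimality conditions}
Let $\mb A=\mb H+\mu\mb I$, with $\mb H$ from \eqref{eq:H}. The properties of $\mb K'$ give
\begin{equation}\label{eq:A}
\mb A\succeq\beta\one\one^\top+\mu\mb I,\qquad |A_{ij}|\le A_{ii}\le2\beta .
\end{equation}
Moreover, $\mb A$ differs from $\mb K_{\Omega\Omega}+\mb I/C$ by a multiple of $\one\one^\top$. The unique minimizer $\al(b)$ of $F_b$ is characterized by
\begin{equation}\label{eq:kkt}
y_i\alpha_i\ge0,\qquad y_i((\mb A\al)_i+b)\ge1,\qquad\alpha_i((\mb A\al)_i+b-y_i)=0\qquad(i\in\Omega).
\end{equation}

\begin{Proposition}\label{prop:opt}
The function $\sigma(b)=\one^\top\al(b)$ is continuous and piecewise linear, with slopes in $[-1/\beta,-1/(2\beta)]$. Let $b^*$ be its zero, $\al^*=\al(b^*)$ and $\mb w^*=\sum_i\alpha_i^*\phi_i$. Then $(\mb w^*,b^*)$ is the unique minimizer of \eqref{eq:primal}, and
\begin{equation}\label{eq:size}
F_{b^*}(\al^*)=-P^*,\qquad\|\al^*\|_{\mb A}^2=\mb y^\top\al^*=2P^*,\qquad|b^*|\le2\sqrt{\beta P^*}.
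\end{equation}
\end{Proposition}
\begin{proof}
Strong convexity makes $\al(b)$ continuous. Its support $S$ is nonempty, since otherwise \eqref{eq:kkt} would give both $b\ge1$ and $-b\ge1$. On the support, $\al_S=\mb A_{SS}^{-1}(\mb y_S-b\one)$. By \eqref{eq:kkt}, the values of $b$ with a given support form an interval. There the slope of $\sigma$ is the negative of
\[
\one^\top\mb A_{SS}^{-1}\one=\max_{\mb u\ne\mb0}\frac{(\one^\top\mb u)^2}{\mb u^\top\mb A_{SS}\mb u}.
\]
By \eqref{eq:A}, this is at most $1/\beta$, and the choice $\mb u=\one$ shows that it is at least $1/(2\beta)$. In particular, $\sigma$ has exactly one zero.

The function $P$ is convex and differentiable. Its gradient vanishes exactly when the numbers
\[
\alpha_i=Cy_i\bigl(1-y_i(\langle\mb w,\phi_i\rangle+b)\bigr)_+
\]
satisfy $\mb w=\sum_i\alpha_i\phi_i$ and $\one^\top\al=0$. Under the last two equations, $(\mb A\al)_i=\langle\mb w,\phi_i\rangle+\alpha_i/C$, and the displayed formula is equivalent to \eqref{eq:kkt}. This proves optimality and uniqueness.

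It follows that $2P^*=\|\mb w^*\|^2+\|\al^*\|^2/C=\|\al^*\|_{\mb A}^2$. Summing the equations in \eqref{eq:kkt} gives $\|\al^*\|_{\mb A}^2=\mb y^\top\al^*$, and hence $F_{b^*}(\al^*)=-P^*$. Finally, $\al^*$ is nonzero and sums to zero, so its support contains both labels. Thus $1-b^*$ and $-1-b^*$ are both entries of $\mb A\al^*$. Every entry has absolute value at most $\sqrt{A_{ii}}\,\|\al^*\|_{\mb A}\le2\sqrt{\beta P^*}$, which bounds $|b^*|$.
\end{proof}

\subsection{Progress of one sweep}
The next proposition contains all that is needed about the weights.

\begin{Proposition}\label{prop:weights}
The number $\nu=\frac1{p-1}\sum_{f=1}^{p-1}\omega_f^{-1}$ is at most $3\ln^2p$, and all $\mb q,\mb d\in\R^p$ satisfy
\begin{equation}\label{eq:key}
(\mb q-\mb d)^\top\mb G\mb d+\tfrac12(\one^\top\mb d)^2\le\mb q^\top\mb W^{-1}\mb q .
\end{equation}
\end{Proposition}
\begin{proof}
For $1\le f<p/2$ we have $\sin(\pi f/p)\ge2f/p$ and $1/f\le\ln\frac{2f+1}{2f-1}$. By the symmetry $\omega_f=\omega_{p-f}$,
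\[
\nu\le\frac{2p\ln p}{p-1}\sum_{f=1}^{(p-1)/2}\frac1f\le\frac{2p}{p-1}\ln^2p\le3\ln^2p .
\]

Let $\mb v=\mb B\one$, so that $v_t=W_0/2+W_1+\cdots+W_t$. Then $v_t-v_{t-1}=W_t$ for $t\ge1$. Also $v_0-v_{p-1}=W_0-\omega_0$, because $\sum_tW_t=\omega_0$. Put $\zeta=e^{-2\pi\sqrt{-1}/p}$ and $\hat v_f=\sum_tv_t\zeta^{ft}$. The DFT of these cyclic differences is
\[
(1-\zeta^f)\hat v_f=\omega_f-\omega_0 .
\]
Since $|1-\zeta^f|=2\sin(\pi f/p)$, we get $|\hat v_f|=1/(4\ln p)$ for $f\ne0$. In addition, $\hat v_0=\frac12\one^\top\mb W\one=\frac12$. The DFT of $\mb u=\mb B^\top\one=\one/p-\mb v$ has the same absolute values. Parseval's identity now gives
\begin{equation}\label{eq:u}
\mb u^\top\mb W^{-1}\mb u=\frac1p\sum_{f=0}^{p-1}\frac{|\hat u_f|^2}{\omega_f}\le\frac14+\frac\nu{16\ln^2p}\le\frac12 .
\end{equation}

Set $\mb z=\mb G\mb d$, so that $\mb d=\mb B\mb z$. Then $\mb d^\top\mb G\mb d=\mb z^\top\mb B^\top\mb z=\frac12\|\mb z\|_{\mb W}^2$. By \eqref{eq:u} and the Cauchy--Schwarz inequality, $(\one^\top\mb d)^2=(\mb u^\top\mb z)^2\le\frac12\|\mb z\|_{\mb W}^2$. The left side of \eqref{eq:key} is therefore at most $\mb q^\top\mb z-\frac14\|\mb z\|_{\mb W}^2$. The maximum of this expression over $\mb z$ is $\mb q^\top\mb W^{-1}\mb q$.
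\end{proof}

\begin{Lemma}\label{lem:sweep}
Let $F$ have the form \eqref{eq:general}. Fix $\al$ and $\mb u$ with $F(\mb u)<\infty$, and let $\al^+=\mathrm{Sweep}(F,\al)$. Then
\begin{equation}\label{eq:sweep}
\E\,F(\al^+)\le F(\mb u)+\tfrac12\|\mb u-\al\|_{\mb H+\gamma\mb I}^2 .
\end{equation}
\end{Lemma}
\begin{proof}
First fix $a$. Sample $i$ is visited at the time $t_i\in\{0,\ldots,p-1\}$ with $at_i\equiv i\pmod p$. For a $p\times p$ matrix $\mb Z$, define a matrix indexed by $\Omega$ through
\[
\mb H[\mb Z]_{ij}=H_{ij}Z_{t_it_j}.
\]
Let $\mb d=\al^+-\al$ and $\mb q=\mb u-\al$, both indexed by samples. For $t_j\le t_i$ we have $c_{t_i-t_j}=g_{t_i-t_j}h(i-j)=\mb H[\mb G]_{ij}$, and for $t_j>t_i$ this matrix entry is zero. The optimality condition of line 7 in Algorithm~\ref{alg:sweep} is thus
\[
-(\mb H\al+\mb H[\mb G]\mb d)_i\in\partial\psi_i(\alpha_i^+).
\]
By convexity,
\[
\sum_i\bigl(\psi_i(\alpha_i^+)-\psi_i(u_i)\bigr)\le(\mb q-\mb d)^\top(\mb H\al+\mb H[\mb G]\mb d).
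\]
The quadratic parts of $F(\al^+)$ and $F(\mb u)$ differ by $(\mb d-\mb q)^\top\mb H\al+\frac12\|\mb d\|_{\mb H}^2-\frac12\|\mb q\|_{\mb H}^2$. Hence
\begin{equation}\label{eq:det1}
F(\al^+)-F(\mb u)\le(\mb q-\mb d)^\top\mb H[\mb G]\mb d+\tfrac12\|\mb d\|_{\mb H}^2-\tfrac12\|\mb q\|_{\mb H}^2 .
\end{equation}

Since $\mb H\succeq0$, we can write $H_{ij}=\sum_rX_{ri}X_{rj}$. For each $r$, define $\mb q^{(r)},\mb d^{(r)}\in\R^p$ by $q^{(r)}_{t_i}=X_{ri}q_i$ and $d^{(r)}_{t_i}=X_{ri}d_i$, with zeros at the other times. Applying \eqref{eq:key} to these vectors and summing over $r$ gives
\[
(\mb q-\mb d)^\top\mb H[\mb G]\mb d+\tfrac12\|\mb d\|_{\mb H}^2\le\mb q^\top\mb H[\mb W^{-1}]\mb q .
\]
Together with \eqref{eq:det1}, this shows that for every $a$,
\begin{equation}\label{eq:det2}
F(\al^+)-F(\mb u)\le\mb q^\top\mb H[\mb W^{-1}]\mb q-\tfrac12\|\mb q\|_{\mb H}^2 .
\end{equation}
The update $\mb d$ no longer appears on the right, and $\mb q$ does not depend on $a$.

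We now average over $a$. The matrix $\mb W^{-1}$ is circulant. Its diagonal entry is $\frac1p\sum_f\omega_f^{-1}=1+\nu-\nu/p$, and its row sum is $\omega_0^{-1}=p$. The other $p-1$ entries of a row therefore have mean $1-\nu/p$. For $i\ne j$, the residue $t_i-t_j\equiv a^{-1}(i-j)$ is uniform on $\Z_p\setminus\{0\}$, because $p$ is prime. It follows that
\[
\E\,\mb H[\mb W^{-1}]=(1-\nu/p)\mb H+\nu h(0)\mb I\preceq\mb H+\tfrac\gamma2\mb I .
\]
Taking expectations in \eqref{eq:det2} proves \eqref{eq:sweep}.
\end{proof}

\begin{Lemma}\label{lem:half}
Fix $\mb v$ and $\al$ with $F(\al)<\infty$, and let $\al^+=\mathrm{Sweep}(F^{\mb v},\al)$. Then
\[
\E\,F^{\mb v}(\al^+)-\min F^{\mb v}\le\tfrac12\bigl(F^{\mb v}(\al)-\min F^{\mb v}\bigr).
\]
\end{Lemma}
\begin{proof}
Let $\tilde{\al}$ minimize $F^{\mb v}$, and put $\mb u=(\al+\tilde{\al})/2$. The function $F^{\mb v}-\frac12\|\cdot\|_{\mb H+\gamma\mb I}^2$ is convex, so
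\[
F^{\mb v}(\mb u)\le\tfrac12F^{\mb v}(\al)+\tfrac12F^{\mb v}(\tilde{\al})-\tfrac18\|\al-\tilde{\al}\|_{\mb H+\gamma\mb I}^2 .
\]
When Lemma~\ref{lem:sweep} is applied to $F^{\mb v}$ with this $\mb u$, the two squared norms cancel.
\end{proof}

\subsection{Accelerated convergence rate}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\al^\circ$ minimize $F$, and put $F^\circ=F(\al^\circ)$. Condition on the state $(\al,\mb z)$ before a step of Algorithm~\ref{alg:reduce}. Define
\[
\Phi=F(\al)-F^\circ+\tfrac\mu2\|\mb z-\al^\circ\|^2,
\]
and define $\Phi'$ in the same way from $(\al',\mb z')$. Since $\al-\mb v=\frac\theta{1+\theta}(\al-\mb z)$ and $\gamma\theta^2\le\mu$, strong convexity gives
\[
\tfrac\gamma2\|\al-\mb v\|^2\le\mu\|\al-\al^\circ\|^2+\mu\|\mb z-\al^\circ\|^2\le2\Phi .
\]
As $\min F^{\mb v}\ge F^\circ$, we have $F^{\mb v}(\al)-\min F^{\mb v}\le3\Phi$. By Lemma~\ref{lem:half}, the error $\Delta=F^{\mb v}(\al')-\min F^{\mb v}$ satisfies
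\begin{equation}\label{eq:Delta}
\E\Delta\le3\cdot2^{-m}\Phi\le\theta^2\Phi/16 .
\end{equation}

Let $\tau=\theta/4$ and $\mb u=(1-\theta)\al+\theta\al^\circ$. The function $F^{\mb v}$ is $(\mu+\gamma)$-strongly convex, and its value at $(1-\tau)\al'+\tau\mb u$ is at least $F^{\mb v}(\al')-\Delta$. Therefore
\[
F^{\mb v}(\al')+(1-\tau)\frac{\mu+\gamma}2\|\mb u-\al'\|^2\le F^{\mb v}(\mb u)+\frac\Delta\tau .
\]
We have $\mb u-\al'=\theta(\al^\circ-\mb z')$, $(\mu+\gamma)\theta^2=\mu$ and $F^{\mb v}\ge F$. Subtracting $F^\circ$ thus gives
\begin{equation}\label{eq:acc1}
(1-\tau)\Phi'\le F^{\mb v}(\mb u)-F^\circ+\Delta/\tau .
\end{equation}

To bound the right side, first use strong convexity:
\[
F(\mb u)-F^\circ\le(1-\theta)(F(\al)-F^\circ)-\tfrac\mu2\theta(1-\theta)\|\al-\al^\circ\|^2 .
\]
Next, $\mb v-\mb u=\frac\theta{1+\theta}\bigl(\theta(\al-\al^\circ)+(\mb z-\al^\circ)\bigr)$ and $\gamma\theta^2=\mu(1-\theta^2)$. Convexity of the squared norm yields
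\[
\tfrac\gamma2\|\mb u-\mb v\|^2\le\tfrac\mu2(1-\theta)\bigl(\theta\|\al-\al^\circ\|^2+\|\mb z-\al^\circ\|^2\bigr).
\]
The sum of the last two inequalities is $F^{\mb v}(\mb u)-F^\circ\le(1-\theta)\Phi$. With \eqref{eq:Delta} and \eqref{eq:acc1},
\[
\E\Phi'\le\frac{1-3\theta/4}{1-\theta/4}\,\Phi\le(1-\theta/2)\Phi .
\]

Initially $\mb z=\al$, so $\Phi\le2(F(\al)-F^\circ)$. After $\lceil12/\theta\rceil$ steps, the expected objective error is at most $2e^{-6}<1/144$ times the initial one. The call makes $m\lceil12/\theta\rceil$ sweeps, each of cost $O(p\log^2p)$.
\end{proof}

\subsection{Global convergence and $q$-linear rate}
For $\al$ with all $y_i\alpha_i\ge0$, let $\Gamma_b(\al)=\sqrt{2(F_b(\al)-\min F_b)}$. The function $F_b-\frac12\|\cdot\|_{\mb A}^2$ is convex, so \eqref{eq:A} gives
\begin{equation}\label{eq:Gamma}
\Gamma_b(\al)\ge\|\al-\al(b)\|_{\mb A}\ge\sqrt\beta\,|\one^\top\al-\sigma(b)| .
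\end{equation}

\begin{Lemma}\label{lem:lip}
For all $b$ and $b'$, we have $\Gamma_{b'}(\al)\le\Gamma_b(\al)+|b'-b|/\sqrt\beta$.
\end{Lemma}
\begin{proof}
Put $\mb u=\al(b')$ and $t=|b'-b|/\sqrt\beta$. By \eqref{eq:Gamma},
\begin{align*}
\Gamma_{b'}(\al)^2&=\Gamma_b(\al)^2-\Gamma_b(\mb u)^2+2(b'-b)\one^\top(\al-\mb u)\\
&\le\Gamma_b(\al)^2-\Gamma_b(\mb u)^2+2t\bigl(\Gamma_b(\al)+\Gamma_b(\mb u)\bigr)\le(\Gamma_b(\al)+t)^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\xi_\ell=\Gamma_{b^*}(\al^\ell),\qquad\eta_\ell=|b^\ell-b^*|/\sqrt\beta,\qquad V_\ell=\xi_\ell+8\eta_\ell .
\]
Let $\E_\ell$ denote expectation conditional on the first $\ell$ rounds, and put $Z=\Gamma_{b^\ell}(\al^{\ell+1})$. Theorem~\ref{thm:general} and Lemma~\ref{lem:lip} give
\[
(\E_\ell Z^2)^{1/2}\le\tfrac1{12}\Gamma_{b^\ell}(\al^\ell)\le\tfrac1{12}(\xi_\ell+\eta_\ell).
\]
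By Proposition~\ref{prop:opt}, the map $b\mapsto b+\beta\sigma(b)$ fixes $b^*$ and has slopes in $[0,1/2]$. With \eqref{eq:Gamma}, this implies $\eta_{\ell+1}\le\eta_\ell/2+Z$. Lemma~\ref{lem:lip} gives $\xi_{\ell+1}\le Z+\eta_\ell$. Hence $V_{\ell+1}\le9Z+5\eta_\ell$, and Minkowski's inequality yields
\begin{equation}\label{eq:qlinear}
(\E_\ell V_{\ell+1}^2)^{1/2}\le\tfrac34(\xi_\ell+\eta_\ell)+5\eta_\ell\le\tfrac34V_\ell .
\end{equation}
This holds from any feasible starting point. For the zero start, \eqref{eq:size} gives $\xi_0=\sqrt{2P^*}$ and $\eta_0\le2\sqrt{P^*}$. Since $(16+\sqrt2)^2<304$,
\begin{equation}\label{eq:V}
\E V_R^2\le304\,(9/16)^RP^* .
\end{equation}

It remains to pass to the primal variables. For every $i$ we have $\langle\phi_i,\bar\phi\rangle=\|\bar\phi\|^2=\lambda_0/N$. The vectors $\phi_i-\bar\phi$ are therefore orthogonal to $\bar\phi$, and their Gram matrix is $\mb K_c=\mb K-(\lambda_0/N)\one\one^\top$. Its diagonal entries are at most $\bar\lambda\le\beta$. A comparison of eigenvalues shows that $\mb K_c\preceq\mb K'+\mu\mb I$, so $(\mb K_c)_{\Omega\Omega}\preceq\mb A$. Since $\one^\top\al^*=0$, we can write $\mb w-\mb w^*=\sum_i(\alpha_i^R-\alpha_i^*)(\phi_i-\bar\phi)$. Consequently,
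\[
\|\mb w-\mb w^*\|\le\|\al^R-\al^*\|_{\mb A}\le\xi_R,\qquad|\langle\mb w-\mb w^*,\phi_i\rangle|\le\sqrt\beta\,\xi_R .
\]
The first bound and \eqref{eq:V} prove \eqref{eq:main1}. The gradient of $P$ vanishes at $(\mb w^*,b^*)$, and the derivative of $\frac12t_+^2$ is $1$-Lipschitz. Thus
\[
P(\mb w,b)-P^*\le\tfrac12\xi_R^2+\tfrac12CN\beta(\xi_R+\eta_R)^2\le NC\beta\,V_R^2 .
\]
As $C\beta=1+C\bar\lambda$, this proves \eqref{eq:main2}. By \eqref{eq:V}, the sum $\sum_RV_R^2$ has finite expectation, so $V_R\to0$ almost surely.

Finally, $p<8n^2$ and $h(0)\le2\beta$, so $\theta^{-2}\le1+12\bar\kappa\ln^2p$. The setup takes $O(n^2\log^2n)$ operations, and Theorem~\ref{thm:general} then gives \eqref{eq:cost}. Only a constant number of arrays of length $O(p)$ are stored.
\end{proof}

\section{Lower bounds on iteration counts}\label{app:slow}
\begin{proof}[Proof of Proposition~\ref{prop:slow}]
The first channel has the values $1,2,1$ in three consecutive pixels of one row and is zero elsewhere. The second channel equals $(-1)^{i_1}/n$ throughout row $i_1$. Then $k(i_1,i_2)$ is $(-1)^{i_1}$ plus a term supported on row $0$, whose values at $i_2=0,\pm1,\pm2$ are $6,4,1$. Hence $k(0)=7$ and $\lambda_{\max}\ge N$. With $C=2$, we have $\bar\kappa\le1+14N/(N-1)\le16$. Label the zero translation positive and all the others negative.

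Let $\al^*$ equal $\frac49(-1,2,-1)$ at $(0,-1),(0,0),(0,1)$ and zero elsewhere, and let $b^*=-11/9$. The vector $\mb K\al^*$ is supported on row $0$, where its nonzero values are $\frac49(4,1,-2,-1)$ at $i_2=0,\pm1,\pm2,\pm3$. Substitution verifies $\one^\top\al^*=0$ and \eqref{eq:kkt}. So this pair is optimal, and $P^*=\frac12\mb y^\top\al^*=8/9$.

1) After each minimization of \eqref{eq:L} over $(\mb w,b)$, the filter $\mb w^\ell$ is a combination of the $\phi_i$ whose coefficients sum to zero. It is orthogonal to $\bar\phi$, so $b^\ell$ is the mean of the responses $o_i^\ell=\langle\mb w^\ell,\phi_i\rangle+b^\ell$. Let $\mathcal L_\ell$ be the value of \eqref{eq:L} after iteration $\ell$. The first iteration has $\mb e=\mb0$. Therefore $b^1$ is the mean label $-1+2/N$, and $\mathcal L_1\le\mathcal L(\mb0,-1,\mb0)=4$.

The update of $\mb e$ does not increase $\mathcal L$, and the update of $(\mb w,b)$ minimizes a quadratic exactly. Hence
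\[
\mathcal L_\ell-\mathcal L_{\ell+1}\ge\tfrac C2\|\mb o^{\ell+1}-\mb o^\ell\|^2\ge N(b^{\ell+1}-b^\ell)^2 .
\]
Summing and applying the Cauchy--Schwarz inequality gives $|b^\ell-b^1|\le\sqrt{4\ell/N}\le1/9$ for $1\le\ell\le N/324$. Since $b^1-b^*>2/9$, the claim follows.

2) The dual problem is to minimize $D(\al)=\frac12\al^\top(\mb K+\mb I/C)\al-\mb y^\top\al$ subject to $\one^\top\al=0$ and $y_i\alpha_i\ge0$. Its minimum is $-8/9$. On the hyperplane $\one^\top\al=0$, it is smooth with constant $\Lambda=\lambda_{\max}+1/C\ge N$. The iterate $\al^{\ell+1}$ is the projected gradient step from $\mb v^\ell=\al^\ell+\tau_\ell(\al^\ell-\al^{\ell-1})$, where $0\le\tau_\ell\le1$ and $\al^{-1}=\al^0=\mb0$. For every feasible $\mb u$, such a step satisfies \cite[Lemma 2.3]{fista}
\[
D(\al^{\ell+1})+\tfrac\Lambda2\|\al^{\ell+1}-\mb u\|^2\le D(\mb u)+\tfrac\Lambda2\|\mb v^\ell-\mb u\|^2 .
\]
The choice $\mb u=\al^\ell$ shows that $D(\al^\ell)+\frac\Lambda2\|\al^\ell-\al^{\ell-1}\|^2$ does not increase from its initial value zero. Each step therefore has length at most $4/(3n)$, and $\|\al^\ell\|\le1/9$ for $\ell\le n/12$. The first channel of $\mb w^\ell=\sum_i\alpha_i^\ell\phi_i$ is the convolution of $\al^\ell$ with $(1,2,1)$, so its norm is at most $4/9$. The first channel of $\mb w^*$ has norm $4\sqrt6/9>1$, which proves the claim.
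\end{proof}

\end{document}
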